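# Physics-informed radial basis networks on large domains: The exact drift of the neural tangent kernel and a sharp width threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The neural tangent kernel (NTK) of a physics-informed radial basis network (PIRBN) is known to freeze as the width $d$ tends to infinity. That theorem concerns one 1D equation, fixed sample points and a finite training time, and it assumes bounds on the training trajectory. We remove these restrictions and determine how the width must grow with the domain. For $n$ separated sample points, bounded data and a linear problem of any order and dimension, we prove that $d\ge Cn\log^2 n$ neurons keep the NTK within $O(n\log n/d)$ of its initial value for all time. The NTK remains local and the largest residual decays exponentially. These two properties also hold for a class of nonlinear equations. On uniform grids we prove a matching lower bound on the drift. Moreover, for finely sampled equations with a zeroth-order term, the NTK changes by at least its own norm when $Cn\le d\le cn\log^2n$. For the 1D Poisson equation, the threshold is located up to a power of $\log\log n$.

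*Keywords: physics-informed radial basis network, neural tangent kernel, partial differential equations, gradient flow, width threshold*

## 1. Introduction

A physics-informed neural network (PINN) solves a partial differential equation (PDE) by minimising its residuals at sample points [1]. Bai et al. [2] introduced the PIRBN, whose neurons are local Gaussians with trainable shapes, to handle long domains and oscillatory solutions. Their main theorem [2, Theorem 3.1.4] follows the NTK theory of Jacot et al. [3] and Wang et al. [4]. It states that the NTK of an infinitely wide PIRBN is constant on a finite time interval, provided that the parameters and the integrated residuals stay bounded.

Stronger results are available for conventional networks. Du et al. [5] controlled the NTK for all time by a continuity argument. Gao et al. [6], Zhao and Luo [7] and Lyu [8] developed this approach for PINNs with increasingly general linear constraints. These arguments give a drift of order $d^{-1/2}$, up to logarithms. For regression, Dyer and Gur-Ari [9] identified the order $d^{-1}$, and Huang and Yau [10] proved it up to logarithms for widths polynomially large in the sample size. Bonfanti et al. [11] showed that the NTK of a nonlinear PDE is in general not constant, and Sirignano et al. [12] proved global convergence for a class of nonlinear PDEs. Reyna and Tartakovsky [13] examined the locality of the NTK for radial basis functions with frozen shapes.

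To our knowledge, no earlier work determines the width at which a network with trainable shapes keeps its NTK as the domain grows. This work addresses that question and contributes the following:

i) We bound the drift of the NTK for all time at nearly linear width, with no assumption on the trajectory. For a fixed problem the bound is $O(1/d)$, without logarithms.

ii) We prove that the NTK stays local and that the residuals decay in the maximum norm, including for nonlinear PDEs.

iii) We show that the drift bound is attained, including its dependence on $n$.

iv) We identify $n\log^2 n$ as the width threshold under Gaussian initialisation, and show that zero initialisation lowers the required width to order $n$.

Section 2 fixes the setting, Section 3 states the results, and Section 4 applies them to examples. Section 5 concludes. All proofs are in the appendices.

## 2. A recap of PIRBN and NTK theory for PIRBN

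### 2.1. Physics-informed radial basis network

Let $\vartheta_b(x)=e^{-b^2|x|^2}$ for $x\in\mathbb R^D$. The fixed centres $c_1,\dots,c_d$ are distinct points of a translated cubic lattice with $\rho$ points per unit volume. The network is

$$u(x;\theta)=\frac1{\sqrt\rho}\sum_{i=1}^d a_i\vartheta_{b_i}(x-c_i),\qquad \theta_i=(a_i,b_i). \tag{1}$$

As in [2], $b_i(0)=b_0>0$ and, unless stated otherwise, the $a_i(0)$ are independent $\mathcal N(0,1)$ variables. The factor $\rho^{-1/2}$ keeps the initial variance of order one on domains of every size.

Let $x_1,\dots,x_n$ be the sample points and let $z_j=(\partial^\alpha u(x_j))_{|\alpha|\le m}$. The vector $r_j=F_j(z_j)$ lists the residuals of all equations and boundary conditions imposed at $x_j$. The problem is *linear* if every $F_j$ is affine. The size of the data is $Y=\max_j|F_j(0)|$. We assume the following for some $R\ge1$.

**(A1)** $|x_j-x_k|\ge1/R$ for $j\ne k$.

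**(A2)** Every centre is within distance $R$ of a sample point. Every ball $B(x_j,R)$ contains a ball $B_j$ of radius $1/R$ whose lattice points are all centres.

**(A3)** $F_j$ is $C^2$, and its Jacobian satisfies $|v|/R\le|F_j'(z)^Tv|\le R|v|$ for all $z,v$.

For a linear problem, (A3) says that the conditions at each point are bounded and uniformly independent. By (A1) and (A2), $d\asymp n\rho$ once $\rho$ exceeds a constant. Thus $\rho$ measures the number of neurons per sample point.

Training is the gradient flow

$$\dot\theta=-\nabla\mathcal L,\qquad \mathcal L=\tfrac12\sum_j|r_j|^2. \tag{2}$$

It exists for all time because $\int|\dot\theta|^2dt\le\mathcal L(\theta(0))$. The positive constants $C,c$ depend only on $D,m,R,b_0$, and $\|\cdot\|$ is the spectral norm.

### 2.2. Neural tangent kernel theory for PIRBN

Put $J=\partial r/\partial\theta$. The NTK is $K=JJ^T$, and

$$\dot r=-Kr,\qquad K=PHP^T,\qquad H=\frac{\partial z}{\partial\theta}\Big(\frac{\partial z}{\partial\theta}\Big)^T,\qquad P=\operatorname{diag}\big(F_j'(z_j)\big). \tag{3}$$

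This factorisation is also used in [11]. For a linear problem, $P$ is constant.

Theorem 3.1.4 of [2] treats $u''=g$ on a fixed interval with Dirichlet conditions. Under its trajectory assumptions, it asserts that for fixed $T$

$$\lim_{d\to\infty}\sup_{t\in[0,T]}\|K(t)-K(0)\|=0. \tag{4}$$

The network in [2] has the factor $d^{-1/2}$. On a fixed domain, $(\rho/d)^{1/2}$ is bounded above and below and can be absorbed into $F_j$. The setting of Eq. (4) is therefore a special case of ours.

## 3. Training dynamics of PIRBN at finite width

### 3.1. Stability and locality of the NTK

**Theorem 3.1.1.** *Assume (A1)–(A3). Let $0<\delta<1$ and $W=Y+\sqrt{\log(en/\delta)}$. If*

$$\rho\ge CW^2\log(ed/\delta), \tag{5}$$

*then, with probability at least $1-\delta$, the following hold for all $t\ge0$.*

*(i) $\|H(t)-H(0)\|\le CW^2/\rho$. In particular, for a linear problem,*

$$\|K(t)-K(0)\|\le CW^2/\rho. \tag{6}$$

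*(ii) $K(t)\succeq cI$ and $\max_j|r_j(t)|\le CWe^{-ct}$.*

*(iii) Every $b_i(t)$ lies in $[b_0/2,2b_0]$, and $\|K_{jk}(t)\|\le Ce^{-c|x_j-x_k|^2}$.*

*Proof.* See Appendix A.

**Remark 3.1.2.** For a fixed problem, Eq. (6) gives Eq. (4) in probability with $T=\infty$ and rate $1/d$. For bounded data and $\delta=1/n$, Eq. (5) holds when $d\ge Cn\log^2n$, and the drift is $O(n\log n/d)$.

The usual perturbation argument [14] requires the Euclidean norm of the initial residual, times the Lipschitz constant of $J$, to be small. Here these are of order $\sqrt n$ and at least $\rho^{-1/2}$, so that argument needs $d\gtrsim n^2$. We instead use locality to control the residual in the maximum norm.

### 3.2. Parameter initialisation

The logarithms in Eq. (5) come from the random initial weights.

**Theorem 3.2.1.** *Assume (A1)–(A3), let $a_i(0)=0$ for all $i$, and put $W=1+Y$. If $\rho\ge CW^2$, then (i)–(iii) of Theorem 3.1.1 hold for all $t\ge0$.*

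*Proof.* See Appendix A.3.

**Remark 3.2.2.** For bounded data, $d=O(n)$ then suffices. This order is optimal for (ii), since $\operatorname{rank}K\le2d$.

### 3.3. Width and number of sample points

We return to Gaussian initialisation. Fix a spacing $h>0$ and a nonzero linear differential operator $G$ with real constant coefficients. A *grid problem* is a linear problem with the following properties:

- The sample points are $h\mathbb Z^D\cap[0,Nh]^D$, and all points of the centre lattice in this cube are centres.
- At interior sample points, $r_j=G[u](x_j)-g(x_j)$.
- (A1)–(A3) and $Y\le R$ hold with $R$ independent of $N$.

Constants may now also depend on $G$ and $h$. "With high probability" means with probability tending to one as $n=(N+1)^D\to\infty$, uniformly over the stated range of $\rho$.

**Theorem 3.3.1.** *For a grid problem with $\rho\ge C\log^2n$, with high probability,*

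$$c\,\frac{\log n}{\rho}\le\sup_{t\in[0,1]}\|K(t)-K(0)\|\le\sup_{t\ge0}\|K(t)-K(0)\|\le C\,\frac{\log n}{\rho}. \tag{7}$$

*Proof.* See Appendix B.2.

**Theorem 3.3.2.** *Suppose that $G[1]\ne0$. There is $h_0=h_0(G,b_0)>0$ such that, for a grid problem with $h\le h_0$ and $C\le\rho\le c\log^2n$, with high probability,*

$$\sup_{t\in[0,1]}\|K(t)-K(0)\|\ge c'\frac{\log n}{\sqrt\rho}\ge\max\{1,\|K(0)\|\}, \tag{8}$$

*where $c'>0$ is a constant.*

*Proof.* See Appendix B.3.

**Remark 3.3.3.** Eq. (7) alone would suggest a threshold at $d\asymp n\log n$. In fact, the drift jumps from order $1/\log n$ to at least order one within a constant-factor window around $d=n\log^2n$. Somewhere in the domain, a weight of size $\sqrt{\log n}$ meets a residual of size $\sqrt{\log n}$. The shape of that neuron then moves at speed $\log n/\sqrt\rho$, and the neuron spreads out.

The equation of Eq. (4) has $G[1]=0$. For it, we use a neuron that contracts onto a sample point.

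**Theorem 3.3.4.** *Consider the 1D grid problem $u''=g$ with Dirichlet conditions and any fixed $h$. If $\log n\le\rho\le\log^2n/(\log\log n)^{14}$, then, with high probability,*

$$\sup_{t\in[0,1]}\|K(t)-K(0)\|\ge\tfrac12\log\log n. \tag{9}$$

*Proof.* See Appendix B.4.

## 4. Examples

### 4.1. 1D nonlinear spring equation

For the equation $u''+4u+\sin u=f$ from [2], the derivative of the residual with respect to $(u,u',u'')$ is $(4+\cos u,0,1)$. Adding the conditions on $u(0)$ and $u'(0)$ gives a bounded matrix with determinant $\pm1$. Hence (A3) holds. For bounded data, width $Cn\log^2n$ gives exponential convergence and a local NTK on an interval of any length.

### 4.2. Helmholtz equation

For $G=\Delta+k^2$ with $k\ne0$, we have $G[1]\neq0$. On a sufficiently fine grid, Theorems 3.3.1 and 3.3.2 both apply, so the threshold has order $n\log^2n$ in every dimension.

## 5. Conclusion

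We replaced the conditional, finite-time NTK theorem for PIRBN by an estimate valid for all time and all domain sizes. Its rate is exact on grid problems, and its width condition is exact up to constants on fine grids when $G[1]\ne0$.

Some limitations remain. For $u''=g$, a power of $\log\log n$ separates the two width bounds. The constants depend on the separation of the sample points and are not explicit. Finally, the results concern gradient flow and sampled residuals, and they do not bound the solution error between sample points.

## Appendix A. Proofs of the upper bounds

Write $\langle x\rangle=1+|x|$. The indices $p,q,s$ denote pairs $(j,\alpha)$, with $x_p=x_j$. Put $\psi_{pi}(b)=\partial^\alpha\vartheta_b(x_p-c_i)$. From now on, primes on functions denote derivatives in $b$. We often use the Schur test: a matrix whose absolute row and column sums are at most $S$ has norm at most $S$.

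### A.1. A spectral gap independent of the domain

Bounds that depend only on separation are classical for radial basis interpolation [15]. We need a version with derivatives and with centres restricted as in (A2).

**Lemma A.1.** *There are $\lambda,\rho_0>0$, depending only on $D,m,R,b_0$, such that for $\rho\ge\rho_0$ and all $\xi$,*

$$\rho^{-1}\sum_i\Big(\sum_p\xi_p\psi_{pi}(b_0)\Big)^2\ge\lambda|\xi|^2.$$

**Proof.** Let $\Phi(y)=\sum_{j,\alpha}\xi_{j\alpha}(\partial^\alpha\vartheta_{b_0})(x_j-y)$ and $\xi_j=(\xi_{j\alpha})_\alpha$. Call $j$ *dominant* if $|\xi_k|\le|\xi_j|\langle x_k-x_j\rangle^D$ for all $k$.

Given $k$, an index $j$ maximising $|\xi_j|\langle x_j-x_k\rangle^{-D}$ is dominant, because $\langle x+y\rangle\le\langle x\rangle\langle y\rangle$. It also satisfies $|\xi_k|\le|\xi_j|\langle x_j-x_k\rangle^{-D}$. By (A1),

$$|\xi|^2\le C\sum_{j\text{ dominant}}|\xi_j|^2.$$

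The balls $B_j$ have bounded overlap. It therefore suffices to prove $\rho^{-1}\sum_{c_i\in B_j}\Phi(c_i)^2\ge c|\xi_j|^2$ for dominant $j$ and large $\rho$.

If this fails, there is a sequence of configurations with $\rho\to\infty$, $x_j=0$ dominant and $|\xi_j|=1$, along which the left side tends to zero. By separation and dominance, a diagonal subsequence makes the balls $B_j$ converge to a ball $B$, and makes the sample points and their coefficients converge locally. The Gaussian tails then give $\Phi\to\vartheta_{b_0}*S$ locally uniformly. Here $S$ is a tempered sum of derivatives of point masses on a separated set, and $S\ne0$ because $|\xi_j|=1$.

Convergence of the Riemann sums shows that $\vartheta_{b_0}*S$ vanishes on $B$. This function is entire, so it vanishes everywhere. The Fourier transform of $\vartheta_{b_0}$ has no zeros, so $S=0$, a contradiction. ∎

### A.2. A deterministic estimate

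Define

$$v_{pi}(a,b)=(\psi_{pi}(b),a\psi_{pi}'(b)),\qquad k_{pqi}=v_{pi}\cdot v_{qi},\qquad f=P^Tr.$$

Then

$$H_{pq}=\rho^{-1}\sum_ik_{pqi}(\theta_i),\qquad \dot\theta_i=-\rho^{-1/2}\sum_sf_sv_{si}(\theta_i). \tag{A.1}$$

Put $A_i=1+|a_i(0)|$ and $T_{pqs}=\rho^{-1/2}\sum_i(\nabla k_{pqi}\cdot v_{si})(\theta_i(0))$. The tensor $T$ is the first correction in the neural tangent hierarchy [9, 10].

**Proposition A.2.** *Let $W\ge1$ and suppose that, for all unit cubes $Q$ and all $j,p$,*

$$\sum_{c_i\in Q}A_i^4\le C_0\rho,\qquad |r_j(0)|\le C_0W,\qquad \sum_{q,s}|T_{pqs}|\le C_0W. \tag{A.2}$$

*If $\rho\ge CW^2\max_iA_i^2$, then (i)–(iii) of Theorem 3.1.1 hold for all $t\ge0$. Here the constants also depend on $C_0$.*

**Proof.** *Step 1: local bounds.* Let $E(x)=e^{-b_0^2|x|^2/8}$, $E_{pi}=E(x_p-c_i)$ and $e_{pq}=E(x_p-x_q)^{1/6}$. Since $E_{pi}E_{qi}\le e_{pq}^3$, we have

$$\rho^{-1}\sum_iA_i^4E_{pi}E_{qi}\le Ce_{pq},\qquad E_{pi}E_{qi}E_{si}\le E_{pi}^{1/3}e_{pq}e_{ps}. \tag{A.3}$$

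By (A1), the sums $\sum_pE_{pi}$ and $\sum_qe_{pq}$ are bounded.

Following the continuity argument of [5], let $t^*$ be the first time at which $|a_i(t)-a_i(0)|=1$ or $|b_i(t)-b_0|=\varepsilon_0$ for some $i$. Here $\varepsilon_0\le b_0/2$ is a small constant. Up to $t^*$:

- $\psi_{pi}$ and its first three derivatives are bounded by $CE_{pi}$;
- $v_{pi}$ and its gradient are bounded by $CA_iE_{pi}$;
- $k_{pqi}$ and its derivatives up to order two are bounded by $CA_i^2E_{pi}E_{qi}$.

Hence $|H_{pq}|\le Ce_{pq}$, which gives (iii) up to $t^*$.

The matrix $H$ dominates $\big(\rho^{-1}\sum_i\psi_{pi}(b_i)\psi_{qi}(b_i)\big)_{pq}$. By Eq. (A.3), the latter is within $C\varepsilon_0$ of its initial value. For small $\varepsilon_0$, Lemma A.1 and (A3) give $K\succeq2\gamma I$ with $\gamma=\lambda/(4R^2)$.

*Step 2: decay in the maximum norm.* We use the exponential weights of Combes and Thomas [16]. Fix $l$, and let $M$ multiply the $j$th block by $e^{-\mu|x_j-x_l|}$, where $0<\mu\le1$. By (iii),

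$$\|MKM^{-1}-K\|\le C\max_j\sum_ke^{-c|x_j-x_k|^2}\big(e^{\mu|x_j-x_k|}-1\big)\le C\mu.$$

Fix $\mu$ with $C\mu\le\gamma$. Eq. (3) then gives $\frac{d}{dt}|Mr|^2\le-2\gamma|Mr|^2$, so

$$|r_l(t)|\le e^{-\gamma t}|Mr(0)|\le CWe^{-\gamma t}.$$

With $\epsilon_t=W\min(t,1)/\sqrt\rho$, Eq. (A.1) yields $|\theta_i(t)-\theta_i(0)|\le CA_i\epsilon_t$. The condition on $\rho$ makes this less than $\min(1,\varepsilon_0)$. Therefore $t^*=\infty$, and (ii) and (iii) follow.

*Step 3: the drift.* Let $w(t)=\int_0^tf$, so that $|w_s(t)|\le CW$. Freezing $v_{si}$ in Eq. (A.1) gives

$$\theta_i(t)-\theta_i(0)=-\rho^{-1/2}\sum_sw_s(t)v_{si}(\theta_i(0))+O(A_i^2\epsilon_t^2).$$

Insert this in the Taylor expansion of $k_{pqi}$. The total remainder is $O(A_i^4\epsilon_t^2E_{pi}E_{qi})$. By Eq. (A.3),

$$H_{pq}(t)-H_{pq}(0)=-\rho^{-1}\sum_sT_{pqs}w_s(t)+O(\epsilon_t^2e_{pq}). \tag{A.4}$$

The left side is symmetric, and its absolute row sums are at most $CW^2/\rho$ by Eq. (A.2). This proves (i). ∎

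### A.3. Proofs of Theorems 3.1.1 and 3.2.1

Direct differentiation, with the index $i$ suppressed, gives

$$\nabla k_{pq}\cdot v_s=a\big[2\psi_p'\psi_q'\psi_s+(\psi_p\psi_q)'\psi_s'\big]+a^3(\psi_p'\psi_q')'\psi_s'. \tag{A.5}$$

If all $a_i(0)=0$, then $A_i=1$, $T=0$ and $|r_j(0)|\le Y$. Proposition A.2 proves Theorem 3.2.1.

Now let $a=(a_i(0))$ be standard Gaussian. We use the Maurey–Pisier inequality [17]: for a locally Lipschitz integrable function $F$ and $k\ge2$,

$$\|F(a)-\mathbb EF(a)\|_{L^k}\le C\sqrt k\,\big\||\nabla F(a)|\big\|_{L^k}. \tag{A.6}$$

It implies that, for $\nu\in\{1,2,3\}$ and any vector $\beta$,

$$\Big\|\sum_i\beta_i(a_i^\nu-\mathbb Ea_i^\nu)\Big\|_{L^k}\le C\sqrt k\,(\|\beta\|_2+k\|\beta\|_\infty). \tag{A.7}$$

Indeed, the gradient of this sum has norm at most $C(\|\beta\|_2+Z^2)$, where $Z=(\sum_i\beta_i^2a_i^4)^{1/4}$. The function $Z$ has mean at most $C\|\beta\|_2^{1/2}$ and Lipschitz constant at most $\|\beta\|_\infty^{1/2}$. Applying Eq. (A.6) to $Z$ gives $\|Z^2\|_{L^k}\le C(\|\beta\|_2+k\|\beta\|_\infty)$, and Eq. (A.7) follows.

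Let $L=\log(en/\delta)$. Eq. (5) implies $d\ge n$ and $\rho\ge L^2$. Take $k$ to be a large constant multiple of $L$. We have three moment bounds.

- For each cube $Q$ of the unit grid, Eq. (A.6) gives $\|(\sum_{c_i\in Q}a_i^4)^{1/4}\|_{L^k}\le C(\rho^{1/4}+\sqrt k)\le C\rho^{1/4}$.
- Each $z_p(0)$ is centred Gaussian with bounded variance, so $\|r_j(0)\|_{L^k}\le Y+C\sqrt k$.
- By Eq. (A.5), $T_{pqs}$ is a combination of the centred variables $a_i$ and $a_i^3$, with coefficients bounded by $C\rho^{-1/2}E_{pi}E_{qi}E_{si}$. Eqs. (A.3) and (A.7) give
$$\Big\|\sum_{q,s}|T_{pqs}|\Big\|_{L^k}\le C\sqrt k\Big(1+\frac k{\sqrt\rho}\Big)\sum_{q,s}e_{pq}e_{ps}\le C\sqrt L.$$

There are at most $Cn$ such variables, since at most $Cn$ cubes contain centres. Each exceeds $e$ times its $L^k$ norm with probability at most $e^{-k}$. Hence Eq. (A.2) holds with probability at least $1-\delta/2$. Also, $\max_iA_i^2\le C\log(ed/\delta)$ with probability at least $1-\delta/2$. Proposition A.2 now proves Theorem 3.1.1. ∎

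## Appendix B. Proofs of the lower bounds

Throughout this appendix, $L=\log n$, $n$ is large, and $\Psi_b=G[\vartheta_b]$.

### B.1. Preliminaries

*Planting.* We use the second-moment argument from signal detection [18]. Let $\zeta_1,\dots,\zeta_M\in\mathbb R^d$ have disjoint supports, with $M\ge\sqrt n$ and $|\zeta_k|^2\le L/4$. Let $\tilde a$ be standard Gaussian and let $\iota$ be an independent uniform index.

The density of $\tilde a+\zeta_\iota$ relative to the standard Gaussian law is $M^{-1}\sum_ke^{\zeta_k\cdot a-|\zeta_k|^2/2}$. Its summands are independent, so its variance is at most $e^{L/4}/M\le n^{-1/4}$. The two laws are thus within $n^{-1/8}$ in total variation and have the same high-probability events.

The domain contains at least $\sqrt n$ disjoint balls of radius $L^4$ at distance at least $L^4$ from its boundary. We may therefore assume $a(0)=\tilde a+\zeta_\iota$, with one prescribed shift supported on the centres in each ball. In local computations we condition on $\iota$ and put the origin at the middle of the selected ball.

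*Typical initialisations.* Suppose that $1\le\rho\le L^2$. Gaussian tails, Eq. (A.6) and union bounds show that, with high probability,

$$\max_i|a_i(0)|+\max_j|r_j(0)|\le C\sqrt L,\qquad \sum_{c_i\in Q}A_i^2\le C(\rho+L) \tag{B.1}$$

for all unit cubes $Q$. In particular, $\|K(0)\|\le C(1+L/\rho)$.

Given $\nu\in[(\log L)^{-2},1]$, call neuron $i$ *large* if $|a_i(0)|>\nu\sqrt L$, and *small* otherwise. With high probability,

$$\text{every cube of side }L^2\text{ contains at most }C\nu^{-2}\text{ large neurons.} \tag{B.2}$$

Indeed, in a fixed partition into such cubes, the probability that some cube contains $k=\lceil8\nu^{-2}\rceil$ large neurons is at most $Cn(CL^{2D+2}e^{-\nu^2L/2})^k\le C/n$.

By linearity, $r_j$ is a constant plus one term for each neuron. The $i$th term has time derivative $J_{ji}\dot\theta_i$, where $J_{ji}=\partial r_j/\partial\theta_i$ and $\dot\theta_i=-\sum_jJ_{ji}^Tr_j$. Every row and column of $J$ has squared norm at most $\|K\|$.

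**Lemma B.1.** *Assume Eq. (B.1). Let $0<\omega\le2\sqrt L$ satisfy $\omega(y)\le\omega(x)\langle x-y\rangle^D$. Suppose that $|r_j(t)|\le C\omega(x_j)$ for all $j$ and $t\le t_1$, and that $t_1\nu L/\sqrt\rho$ is below a sufficiently small constant. Then, on $[0,t_1]$, the small neurons together change $r_j$ by at most $Ct_1(1+L/\rho)\omega(x_j)$.*

**Proof.** While a small neuron satisfies $|\theta_i(t)-\theta_i(0)|\le\min(1,b_0/2)$, we have $|J_{ji}|\le C\rho^{-1/2}A_iE(x_j-c_i)$. Hence

$$|\dot\theta_i|\le C\rho^{-1/2}A_i\omega(c_i)\le C\nu L/\sqrt\rho,$$

and the condition persists up to $t_1$. Summing $|J_{ji}||\dot\theta_i|$ and using Eq. (B.1) proves the claim. ∎

### B.2. Proof of Theorem 3.3.1

Since $\log d\le C+L+\log\rho$, the hypothesis implies Eq. (5) with $\delta=1/n$. This gives the upper bound, and makes Eqs. (A.2) and (A.4) available with $W\asymp\sqrt L$.

*Step 1: a nonzero quadratic form.* For $l\in h\mathbb Z^D$, let $\varphi_l(y)=\Psi_b(l-y)$. This function and its $b$-derivatives are evaluated at $b_0$. Define

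$$U_l=2(\varphi_0')^2\varphi_l+2\varphi_0\varphi_0'\varphi_l',\qquad V_l=2\varphi_0'\varphi_0''\varphi_l',\qquad \Gamma_l=U_l+3V_l,$$

$$\mathcal Q(\eta)=\sum_l(\eta,\Gamma_l)(\eta,\varphi_l),$$

where $(\cdot,\cdot)$ is the inner product of $L^2(\mathbb R^D)$. The form $\mathcal Q$ is continuous because $\|\Gamma_l\|_2\le Ce^{-c|l|^2}$. We claim that $\mathcal Q\not\equiv0$.

Lemma A.1, with $\rho\to\infty$, and the Schur test give $\|\sum_l\xi_l\varphi_l\|_2\asymp|\xi|$. Hence there is $\eta_0\in L^2$ with

$$(\eta_0,\varphi_l)=\mathbf 1_{l=0}. \tag{B.3}$$

Moreover, every element of the closed span $\mathcal V$ of the $\varphi_l$ has a Fourier transform of the form

$$(\text{polynomial})\times(\text{periodic locally }L^2\text{ function})\times e^{-|k|^2/(4b_0^2)}.$$

On the other hand, $\Gamma_0=2(\varphi_0')^2(2\varphi_0+3\varphi_0'')$. Both $\varphi_0'$ and $2\varphi_0+3\varphi_0''$ are nonzero polynomial multiples of $\vartheta_{b_0}$, since $G$ is injective on Schwartz functions. The Fourier transform of $\Gamma_0$ is thus a nonzero polynomial times $e^{-|k|^2/(12b_0^2)}$. After multiplication by $e^{|k|^2/(4b_0^2)}$, its $L^2$ norm on balls grows faster than any polynomial. Therefore $\Gamma_0\notin\mathcal V$.

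Let $\eta_1\ne0$ be the component of $\Gamma_0$ orthogonal to $\mathcal V$. Then $\mathcal Q(\eta_0+\eta_1)-\mathcal Q(\eta_0)=\|\eta_1\|_2^2>0$, which proves the claim. By density, fix $\eta\in C_c^\infty$ with $\mathcal Q(\eta)\ne0$.

*Step 2: the initial velocity of the NTK.* Put the origin at a sample point and label the sample points by their positions. Plant the shift $s\rho^{-1/2}\eta(c_i)$, where $s=c\sqrt L$ makes its squared norm at most $L/4$.

Theorem 3.1.1(ii) and (iii) give $|\dot r_l|\le C\sqrt L$. Hence $w(t)=tP^Tr(0)+O(t^2\sqrt L)$ in the maximum norm. By Eqs. (A.4) and (A.5), for $t\le1$,

$$K_{00}(t)-K_{00}(0)=-\frac t\rho\sum_lS_l\cdot r_l(0)+O\Big(\frac{t^2L}\rho\Big), \tag{B.4}$$

where, at interior points,

$$S_l=\rho^{-1/2}\sum_i\big(a_i(0)U_l(c_i)+a_i(0)^3V_l(c_i)\big).$$

At boundary points the same formula holds, with $\varphi_l$ formed from the boundary operators.

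Expand $a_i(0)=\tilde a_i+s\rho^{-1/2}\eta(c_i)$. Independence, $\mathbb E\tilde a_i^2=1$ and the Riemann sum error $O(\rho^{-1/D})$ give

$$\|r_l(0)-s(\eta,\varphi_l)\|_{L^2(\mathbb P)}\le C(1+s\rho^{-1/D}),$$

$$\|S_l-s(\eta,\Gamma_l)\|_{L^2(\mathbb P)}\le C\big(1+s\rho^{-1/D}+s\rho^{-1/2}+s^3/\rho\big)e^{-c|l|^2}.$$

Both prefactors are $o(s)$ because $\rho\ge L^2$. The boundary and the grid points outside the domain have $|l|\ge L^4$ and are negligible. By the Cauchy–Schwarz and Markov inequalities, with high probability,

$$\sum_lS_l\cdot r_l(0)=s^2(\mathcal Q(\eta)+o(1)).$$

Taking $t$ to be a small constant in Eq. (B.4) proves the lower bound. ∎

### B.3. Proof of Theorem 3.3.2

*Step 1: a residual that spreads a neuron.* Let $\sigma=D/2+1/4$, so that $D/2<\sigma<D$. Put

$$\eta(x)=-(1+|x|^2/A^2)^{-\sigma/2},\qquad \chi=\Psi_{b_0}*\eta.$$

Let $G^*$ be the formal adjoint of $G$. Since $|\partial^\alpha\eta|\le C_\alpha A^{-|\alpha|}|\eta|$, we can fix $A$ so large that $G^*G\eta\le-G[1]^2|\eta|/2$. Then

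$$G^*\chi=\vartheta_{b_0}*G^*G\eta\le-c\langle x\rangle^{-\sigma},\qquad |\chi|+|\nabla\chi|\le C\langle x\rangle^{-\sigma}.$$

For $0<b\le2b_0$, integration by parts gives

$$\int\chi\Psi_b'=-\int(G^*\chi)\,2b|x|^2\vartheta_b\ge cb^{\sigma-D-1}.$$

Also, $|\nabla(\chi\Psi_b')|\le Cb^{-1}\langle x\rangle^{-\sigma}e^{-b^2|x|^2/2}$. A Riemann sum with spacing $h\le1$ therefore has error at most $Chb^{\sigma-D-1}$. These constants are independent of $h$. For $h\le h_0$ and every translate $X$ of $h\mathbb Z^D$, we obtain

$$\sum_{x\in X}\chi(x)\Psi_b'(x)\ge cb^{\sigma-D-1},\qquad 0<b\le2b_0. \tag{B.5}$$

*Step 2: the set-up.* We choose constants in the order $\varepsilon,\kappa,\nu,\mu,\rho_1$. The constants $C,c$ in this proof do not depend on them. Let

$$\rho_1\le\rho\le L^2/\rho_1,\qquad \tau=\kappa\sqrt\rho/L,\qquad \Lambda=\mu L/\sqrt\rho,$$

with $\varepsilon\le1$, $\mu\le1$ and $\tau\Lambda=\kappa\mu\le1$. By increasing $\rho_1$, we can make $\tau$ and $(1+L/\rho)/\Lambda$ as small as required.

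Put the origin at the centre of a neuron, labelled $*$. On the selected ball, plant the shift $s(\rho^{-1/2}\eta(c_i)+\mathbf 1_{i=*})$. Since $2\sigma>D$, the choice $s=c\sqrt L$ is admissible.

With high probability, the variables $\tilde a_i$ in the ball are $O(\sqrt{\log L})$, and so is the residual produced by $\tilde a$ at all $|x_j|\le L^2$. Thus, for small $\nu$ and large $\rho_1$, we have $a_*(0)\ge s/2$, and $*$ is the only large neuron in the ball. Comparing the planted sum with its integral gives

$$|r_j(0)-s\chi(x_j)|\le C\rho^{-1/(2D)}\sqrt L\,\langle x_j\rangle^{-\sigma}+\log L,\qquad |x_j|\le L^2. \tag{B.6}$$

Define

$$\omega(x)=\sqrt L\,\langle x\rangle^{-\sigma}+\min\{\sqrt L,\langle x\rangle^{1/4}\log L\}.$$

This weight is admissible in Lemma B.1, and $\omega\ge\sqrt L$ for $|x|\ge L^2$. By Eqs. (B.1) and (B.6), $|r_j(0)|\le C\omega(x_j)$ for every $j$.

Suppose, for contradiction, that $\|K(t)\|\le\Lambda$ on $[0,\tau]$. Let $[0,t_1]\subset[0,\tau]$ be the maximal interval on which

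$$|r_j(t)-r_j(0)|\le\varepsilon\omega(x_j)\ \text{ for all }j,\qquad a_*\ge s/4,\qquad b_*\le2b_0. \tag{B.7}$$

Steps 3 and 4 take place on this interval. There, $|r_j|\le C\sqrt L$.

*Step 3: the large neurons.* For $0<b_i\le2b_0$, every row satisfies

$$\Big|\frac{\partial r_j}{\partial a_i}\Big|\le\frac C{\sqrt\rho}e^{-b_i^2|x_j-c_i|^2/2},\qquad \Big|\frac{\partial r_j}{\partial b_i}\Big|\le\frac{C|a_i|}{b_i\sqrt\rho}e^{-b_i^2|x_j-c_i|^2/2}. \tag{B.8}$$

On the annulus $1\le b|x|\le2$, we have

$$\Psi_b=(G[1]+O(b))\vartheta_b,\qquad b\Psi_b'=(-2G[1]b^2|x|^2+O(b))\vartheta_b.$$

Both are bounded away from zero if $b\le\bar b$, for a small constant $\bar b\le b_0/2$. If also $b\ge C/N$, this annulus around any centre contains at least $cb^{-D}$ interior sample points. The bound on the columns of $J$ then gives

$$b_i^{-D}\le C\rho\Lambda,\qquad a_i^2b_i^{-D-2}\le C\rho\Lambda\qquad\text{when }b_i\le\bar b. \tag{B.9}$$

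Since $\rho\Lambda\le L\sqrt\rho\le L^2$, continuity forces $b_i\ge cL^{-2}$ throughout. In particular, the condition $b_i\ge C/N$ never fails.

Next we show that $|a_i(t)|\le C\sqrt L$. Consider a time at which $|a_i|\ge\sqrt L$.

- If $b_i\le\bar b$, Eq. (B.9) gives $b_i^{-D}\le C\sqrt\rho$, and Eq. (B.8) gives $|\dot a_i|\le C\sqrt L$.
- If $b_i>\bar b$, use the column bound for the boundedly many rows with $|x_j-c_i|<1$, and Gaussian decay for the others. This gives $|\dot a_i|\le C\sqrt{\Lambda L}$.

The claim follows from Eq. (B.1) and $\tau\le\tau\Lambda\le1$.

With $\beta_i=\min(b_i,\bar b)$, we now have

$$|J_{ji}|\le C(\Lambda\beta_i^D)^{1/2}e^{-\beta_i^2|x_j-c_i|^2/2}.$$

For $b_i\le\bar b$, this follows from Eqs. (B.8) and (B.9). For $b_i>\bar b$, it follows from the same splitting of the rows and $(1+|a_i|)^2/\rho\le C\Lambda$. Summing over the rows gives $|\dot\theta_i|\le C(\Lambda L\beta_i^{-D})^{1/2}$, and hence

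$$|J_{ji}\dot\theta_i|\le C\Lambda\sqrt L\,e^{-c|x_j-c_i|^2/L^4}.$$

By Eq. (B.2), the sum over large $i\ne*$ is at most $C\nu^{-2}\Lambda\sqrt L$. For $|x_j|\le L^2$ it gains a factor $e^{-cL^4}$, because these neurons lie outside the ball. Together they change $r_j$ by at most $C\nu^{-2}\kappa\mu\,\omega(x_j)$.

*Step 4: the planted neuron.* Since $a_*\ge s/4$, Eq. (B.9) gives

$$b_*^{-D-2}\le C\sqrt\rho\le CL. \tag{B.10}$$

Thus $|\dot a_*|\le C\sqrt L$. The term of this neuron in $r_j$ is at most

$$C\sqrt{L/\rho}\,e^{-b_*^2|x_j|^2/2}\le C\sqrt{L/\rho}\,b_*^{-\sigma}\langle x_j\rangle^{-\sigma}\le C\rho^{-1/4}\omega(x_j).$$

By Eq. (B.10), points with $|x_j|>L^2$ contribute $o(1)$ to the sum defining $\sqrt\rho\,\dot b_*/a_*$. The same holds for $s$ times the sum in Eq. (B.5). Eqs. (B.5)–(B.8) therefore give

$$-\frac{\sqrt\rho}{a_*}\dot b_*\ge b_*^{\sigma-D-1}\Big[cs-C(\varepsilon+\rho^{-1/(2D)})\sqrt L-Cb_*^{-\sigma-1/4}\log L\Big]-o(1).$$

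Here $b_*^{-\sigma-1/4}\le CL^{(D+1)/(2D+4)}$, so the last term in the bracket is $o(\sqrt L)$. Fix $\varepsilon$ small. For large $\rho_1$ and $n$,

$$\dot b_*\le-\gamma_*L/\sqrt\rho, \tag{B.11}$$

where $\gamma_*>0$ is independent of $\kappa,\nu,\mu$.

*Step 5: the contradiction.* Set $\kappa=2b_0/\gamma_*$, and take $\nu$ so small that Lemma B.1 applies. That lemma and Steps 3 and 4 give

$$|r_j(t)-r_j(0)|\le C(\nu^{-2}\kappa\mu+\rho^{-1/4})\,\omega(x_j),\qquad |a_*(t)-a_*(0)|\le C\tau\sqrt L.$$

Choose $\mu$ small and then $\rho_1$ large. All the inequalities in Eq. (B.7) are then strict at $t_1$, so $t_1=\tau$. Eq. (B.11) gives $b_*(\tau)<0$, contradicting $b_*\ge cL^{-2}$.

Hence $\|K(t)\|>\Lambda$ for some $t\le\tau\le1$. Since $\max\{1,\|K(0)\|\}\le C(1+L/\rho)\le\Lambda/2$, Eq. (8) holds with $c'=\mu/2$. ∎

### B.4. Proof of Theorem 3.3.4

The residual has two Dirichlet rows, and all other rows are equation rows. Here

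$$\Psi_b=(4b^4x^2-2b^2)\vartheta_b,\qquad \Psi_b'=4b(5b^2x^2-2b^4x^4-1)\vartheta_b.$$

Consequently, uniformly in $b$ and $y$,

$$|\Psi_b(x)|\le Cx^{-2},\qquad \sum_{|x_j-y|\ge1}\big(|\Psi_b|+|\Psi_b'|\big)(x_j-y)\le C. \tag{B.12}$$

*Step 1: the set-up.* Let $\ell=\log L$ and $\nu=\ell^{-2}$. By a union bound, with high probability no large neuron lies within distance $L^2$ of an endpoint.

Put the origin at a sample point and let $*$ be a nearest neuron, so that $|c_*|\le1/\rho$. For a small constant $\varepsilon$, choose $\eta\in C_c^\infty$ within $L^2$ distance $\varepsilon$ of the function $\eta_0$ in Eq. (B.3). Plant the shift $s(\rho^{-1/2}\eta(c_i)+\mathbf 1_{i=*})$, with $s=c\sqrt L$ independent of $\varepsilon$. With high probability,

$$a_*(0)=s(1+o(1)),\qquad r_j(0)=s(\mathbf 1_{x_j=0}+O(\varepsilon))\quad\text{for }|x_j|\le L. \tag{B.13}$$

Set $\tau=\ell\sqrt\rho/s^2\le C\ell^{-6}$, and suppose that $\|K(t)\|\le\ell$ on $[0,\tau]$. We work on the maximal initial subinterval where $\max_j|r_j(t)-r_j(0)|\le\varepsilon s$.

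*Step 2: the residual barely moves.* By Lemma B.1 with $\omega\equiv\sqrt L$, the small neurons change each residual by $o(\sqrt L)$.

For a large neuron, use the column bound on the Dirichlet rows and on the rows with $|x_j-c_i|<1$. Use Eq. (B.12) on the rest. Since $\rho\ge L$, this gives $\sum_j|J_{ji}|\le C\sqrt\ell$ as long as $|a_i(t)-a_i(0)|\le\sqrt L$. Hence that condition persists, and

$$|\theta_i(t)-\theta_i(0)|\le\int_0^t|\dot\theta_i|\le C\ell^{-11/2}\sqrt L. \tag{B.14}$$

In particular, $1\le|a_i|\le C\sqrt L$, $|b_i|\le\sqrt L$ and $a_*\ge s/2$.

Consider an equation row. At most $C\ell^4$ large neurons lie within distance one of its sample point, and each changes the row by at most $C\ell^{-5}\sqrt L$. By Eqs. (B.2) and (B.12), the terms of the other large neurons have total size at most $C\ell^4$ at all times.

Now consider a Dirichlet row and a large neuron at distance $y_i\ge L^2$ from that endpoint. Its $b_i$-entry in $J$ has modulus

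$$Z_i=2\rho^{-1/2}|a_ib_i|y_i^2e^{-b_i^2y_i^2}.$$

If $b_iy_i=1$, then $Z_i\ge2L/e>\sqrt\ell$, which is impossible. So $b_iy_i>1$ throughout, and the term of this neuron in the row is at most $Z_i/y_i$. The row bound gives $\sum_iZ_i^2\le\ell$. By Cauchy–Schwarz and Eq. (B.2), these terms sum to $o(1)$.

Every residual therefore changes by $o(\sqrt L)$, and the maximal subinterval is all of $[0,\tau]$.

*Step 3: the contradiction.* For $b_0/2\le b\le\sqrt L$, we have $b|c_*|\to0$. Hence

$$\Psi_b'(-c_*)=-4b(1+o(1)),\qquad \sum_j|\Psi_b'(x_j-c_*)|\le Cb.$$

Rows with $|x_j|>L$ are negligible by Gaussian decay. For small $\varepsilon$, Eq. (B.13) and Step 2 give

$$\dot b_*\ge\rho^{-1/2}a_*\cdot2sb_*\ge s^2b_*/\sqrt\rho.$$

Thus $b_*(\tau)\ge b_0e^\ell=b_0L$, contradicting $|b_*|\le\sqrt L$. So $\|K(t)\|>\ell$ for some $t\le1$. Since $\|K(0)\|\le C$, Eq. (9) follows. ∎

## Reference

[1] M. Raissi, P. Perdikaris, G.E. Karniadakis, Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations, Journal of Computational Physics, 378 (2019) 686-707.

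[2] J. Bai, G.-R. Liu, A. Gupta, L. Alzubaidi, X.-Q. Feng, Y. Gu, Physics-informed radial basis network (PIRBN): A local approximating neural network for solving nonlinear partial differential equations, arXiv:2304.06234, (2023).

[3] A. Jacot, F. Gabriel, C. Hongler, Neural tangent kernel: Convergence and generalization in neural networks, Advances in Neural Information Processing Systems, 31 (2018).

[4] S. Wang, X. Yu, P. Perdikaris, When and why PINNs fail to train: A neural tangent kernel perspective, Journal of Computational Physics, 449 (2022) 110768.

[5] S.S. Du, X. Zhai, B. Póczos, A. Singh, Gradient descent provably optimizes over-parameterized neural networks, International Conference on Learning Representations, (2019).

[6] Y. Gao, Y. Gu, M. Ng, Gradient descent finds the global optima of two-layer physics-informed neural networks, International Conference on Machine Learning, (2023) 10676-10707.

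[7] W. Zhao, T. Luo, Convergence guarantees for gradient-based training of neural PDE solvers: From linear to nonlinear PDEs, arXiv:2505.14002, (2025).

[8] Z. Lyu, Checkable NTK positivity and finite-width gradient descent for scalar- and vector-valued PINNs with strong-form, weak-form, and nonlocal linear constraints, arXiv:2610.04357, (2026).

[9] E. Dyer, G. Gur-Ari, Asymptotics of wide networks from Feynman diagrams, arXiv:1909.11304, (2019).

[10] J. Huang, H.-T. Yau, Dynamics of deep neural networks and neural tangent hierarchy, International Conference on Machine Learning, (2020).

[11] A. Bonfanti, G. Bruno, C. Cipriani, The challenges of the nonlinear regime for physics-informed neural networks, Advances in Neural Information Processing Systems, 37 (2024) 41852-41881.

[12] J. Sirignano, K. Spiliopoulos, S. Cohen, Global convergence of DGM and PINN algorithms for solving nonlinear PDEs, arXiv:2607.24726, (2026).

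[13] M. Reyna, A. Tartakovsky, Physics-informed neural networks and radial basis functions for PDEs with Dirac delta sources, arXiv:2606.12735, (2026).

[14] S. Oymak, M. Soltanolkotabi, Overparameterized nonlinear learning: Gradient descent takes the shortest path?, International Conference on Machine Learning, (2019).

[15] F.J. Narcowich, J.D. Ward, Norms of inverses and condition numbers for matrices associated with scattered data, Journal of Approximation Theory, 64 (1991) 69-94.

[16] J.M. Combes, L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, Communications in Mathematical Physics, 34 (1973) 251-270.

[17] G. Pisier, Probabilistic methods in the geometry of Banach spaces, in: Probability and Analysis, Lecture Notes in Mathematics 1206, Springer, 1986, pp. 167-241.

[18] Yu.I. Ingster, I.A. Suslina, Nonparametric Goodness-of-Fit Testing Under Gaussian Models, Springer, 2003.
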